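# Worst-Case Scaling of Hierarchical Affinity Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical affinity propagation splits a data set at random into blocks, keeps the exemplars of the blocks, and starts again on these exemplars. Furtlehner, Sebag and Zhang computed its loss of precision on a single regular cluster, for large blocks and fixed depth. We ask how much it can lose on an *arbitrary* cluster of $N$ points when the block size $M\ge3$ is fixed, so that it runs in linear time. The loss is unbounded, but it is at most a power of $\log\log N$. In general metric spaces, the worst-case ratio of the expected squared distortion to the optimal one is $(\log\log N)^{2\log_23+o(1)}$, whatever $M$. In $\mathbb R^d$ the ratio is bounded if and only if $d=1$, and in large fixed dimension it lies between two explicit positive powers of $\log\log N$. Finally, there is a distribution on some $\mathbb R^d$, with doubly exponential tails, for which the hierarchical exemplar tends to infinity in probability.

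## 1 Introduction

Affinity propagation (AP), due to Frey and Dueck [1], represents each cluster by one of its own points, the exemplar. Its quadratic cost led Zhang, Furtlehner and Sebag [2] to combine it with the divide-and-conquer scheme of Guha et al. [3]. The resulting algorithm, Hi-AP, was analyzed in [4] on a single cluster drawn from a regular density. There the block size tends to infinity at fixed depth, and the loss is found to be negligible except in dimension two. Linear complexity requires the opposite limit, with bounded blocks and growing depth. It is then natural to ask what the random partition guarantees by itself, with no model for the data.

The single-cluster procedure has appeared under other names. On the line, with blocks of three, it is the remedian of Rousseeuw and Bassett [5] (see [6] for recent asymptotics). In a metric space, one round with blocks of three reweights the distribution by the lens depth of Liu and Modarres [7]. Cantone et al. [8] proposed essentially the same random tournament for the metric 1-median and supported its precision by experiments. A different linear-time algorithm, due to Indyk [9], has ratio $1+\varepsilon$ for that problem. For the tournament itself, the only general guarantee we know is the level-by-level bound of [3]. It is exponential in the depth, hence a power of $N$. For adversarial partitions this is the right behavior: at depth $h$, a value held by only $(\lfloor M/2\rfloor+1)^h$ well-placed points can win against a second value held by all the others.

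We show that a random partition replaces this power of $N$ by a power of $\log\log N$, and we determine the exponent for metric data. The lower bounds are built from a succession of invasions by rare types, followed on a logarithmic scale as is done for selective sweeps in population genetics [10]. They also use an intransitivity similar to that of the Steinhaus–Trybuła dice [11], which we obtain from the standard device of rounding with a random offset.

Section 2 defines the loss and bounds the position of the exemplar of one block. Section 3 states the main results and proves the upper bounds. Section 4 constructs clusters from which the exemplar escapes. The two longest proofs are in the appendices.

## 2 Hi-AP on a single cluster

### 2.1 The procedure and its loss

Fix $M\ge3$ and $p\ge1$, and write $\Delta(x,y)=d(x,y)^p$ for points of a metric space. In $\mathbb R^d$ we always use the Euclidean distance and $p=2$.

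The *exemplar* of a block $x_1,\dots,x_M$ is the point $x_a$ of least cost $\sum_b\Delta(x_a,x_b)$, ties being broken uniformly at random. We also say that $x_a$ *wins*. In $\mathbb R^d$ it is the point nearest to the center of mass. As in [4, §3.3], each block is assumed to return its one exact exemplar. All exemplars of a given level then have the same weight, so weights play no role.

Take a data set of $N=M^h$ points, with repetitions allowed but not all equal. Put it in uniformly random order, cut it into consecutive blocks of size $M$, and replace each block by its exemplar. After $h$ such rounds, without reshuffling, one point $Y$ remains. With the distortion $D(y)=\sum_{t=1}^N\Delta(x_t,y)$, the worst-case loss is
$$
\Lambda(h)=\sup_{x_1,\dots,x_N}\ \frac{\mathbb E\,D(Y)}{\min_tD(x_t)} .
$$
We write $\Lambda_{\rm met}$ when the supremum runs over all metric spaces, and $\Lambda_d$ when the data lie in $\mathbb R^d$. Note that $\log h=\log\log N+O(1)$.

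If the data are independent with law $\mu$, let $Y_k$ be an exemplar of level $k$. Thus $Y_0\sim\mu$, and $Y_{k+1}$ is the exemplar of $M$ independent copies of $Y_k$. For every set $S$,
$$
\mathbb P(Y_{k+1}\in S)\le M\,\mathbb P(Y_k\in S).\tag{2.1}
$$

Independent data also give lower bounds on $\Lambda$. Suppose that $0<V=\mathbb E\Delta(Y_0,o)<\infty$ for some point $o$. The sample is exchangeable, so
$$\mathbb ED(Y_h)\le\Lambda(h)\,\mathbb ED(x_1)\le 2^pNV\Lambda(h).$$
Also $D(y)\ge2^{1-p}N\Delta(y,o)-\sum_t\Delta(x_t,o)$ for every $y$. Hence
$$
\Lambda(h)\ge\frac{2^{1-p}\,\mathbb E\Delta(Y_h,o)-V}{2^pV}.\tag{2.2}
$$

### 2.2 The reach of an exemplar

In a block $y,x_1,\dots,x_{M-1}$ we have
$$
\mathrm{cost}(x_a)-\mathrm{cost}(y)=\sum_{b\ne a}\bigl[\Delta(x_a,x_b)-\Delta(y,x_b)\bigr].\tag{2.3}
$$
Throughout, $\beta=(M-1)/(M-2)$.

**Proposition 2.1.** *If $x_1,\dots,x_{M-1}$ are within distance $R$ of $o$ and $y$ wins, then $d(y,o)\le\kappa R$. Here $\kappa=3$ in any metric space, $\kappa=\sqrt{2\beta}$ in $\mathbb R^d$, and $\kappa=1$ in $\mathbb R$.*

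*Proof.* The sum (2.3) is nonnegative for each $a$. So $d(y,x_b)\le d(x_a,x_b)\le2R$ for some $b$, which gives $\kappa=3$.

On the line, suppose $|y-o|>R$ and take $x_a$ nearest to $y$. Every term of (2.3) is then negative, a contradiction.

In $\mathbb R^d$, put $o=0$. Let $\bar x$ be the mean of the $x_a$, and let $v\le R^2-|\bar x|^2$ be the mean of $|x_a-\bar x|^2$. Summing (2.3) over $a$ gives
$$2(M-1)^2v\ge(M-2)(M-1)\bigl(|y-\bar x|^2+v\bigr),$$
that is, $|y-\bar x|^2\le(2\beta-1)v$. By Cauchy–Schwarz,
$$|y|\le|\bar x|+\sqrt{2\beta-1}\,\sqrt{R^2-|\bar x|^2}\le\sqrt{2\beta}\,R.\qquad\square$$

## 3 Worst-case information loss of Hi-AP

### 3.1 Scaling with the depth

**Proposition 3.1 (metric data).** *For every $M\ge3$ and $p\ge1$,*
$$
\Lambda_{\rm met}(h)=(\log h)^{\,p\log_23+o(1)}\qquad(h\to\infty).
$$
*Moreover $\Lambda_{\rm met}(h)\le C(\log h)^{p\log_23}$ for all $h\ge2$, with $C=C(M,p)$.*

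**Proposition 3.2 (Euclidean data).** *Let $M\ge3$ and put*
$$
\gamma_-=\log_2\frac{4\beta^2}{4\beta-1},\qquad\gamma_+=\log_2(2\beta).
$$

*(a) $\Lambda_1$ is bounded.*

*(b) For $d\ge2$ and $h\ge3$, we have $c\log\log h\le\Lambda_d(h)\le C(\log h)^{\gamma_+}$, where $c,C>0$ depend only on $M$.*

*(c) For each $0<\gamma<\gamma_-$ there is a dimension $d$ such that $\Lambda_d(h)\ge(\log h)^\gamma$ for all large $h$. There is also a single law $\mu$ on $\mathbb R^d$ such that*
$$
\mathbb P(|Y_0|>t)\le e^{-e^t}\ \text{ for large }t,\qquad\text{and}\qquad\mathbb P\bigl(|Y_h|^2\ge(\log h)^\gamma\bigr)\to1 .
$$

For $M=3$ the exponents are $\gamma_-\approx1.19$ and $\gamma_+=2$. For every $M$, $\gamma_->\log_2(4/3)\approx0.415$.

### 3.2 Upper bounds

The upper bounds all follow from one statement. Its mechanism is that enlarging a ball by the factor $\kappa$ squares the number of rounds during which it holds the exemplar.

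**Proposition 3.3.** *Let $o$ be an optimal exemplar of the data set, let $\sigma^p=D(o)/N$, and let $h\ge200$. With probability at least $1-N^{-3}$,*
$$
d(Y,o)\le M^8\,(4\log_2h)^{\log_2\kappa}\,\sigma .
$$

*Proof.* First sample the data with replacement, and set $P_j(k)=\mathbb P(d(Y_k,o)>\kappa^jM^8\sigma)$. Then $P_{j+1}\le P_j$, and $P_0(0)\le M^{-8}$ by Markov's inequality. By Proposition 2.1, a winner outside ball $j+1$ requires a second point of its block outside ball $j$. Therefore
$$
P_{j+1}(k+1)\le M^2\,P_{j+1}(k)\,P_j(k).
$$
If $P_j(k)\le M^{-2n}$, then (2.1) gives $P_j(k+t)\le M^{-n-1}$ for $0\le t<n$. Applying the last inequality $n$ times, we obtain
$$
P_j(k)\le M^{-2n}\quad\Longrightarrow\quad P_{j+1}(k+n)\le M^{-2n-n(n-1)}\le M^{-n^2}.\tag{3.1}
$$

Let $n_j=2^{2^j+1}$, so that $n_0=4$ and $2n_{j+1}=n_j^2$. By induction, $P_j(k_j)\le M^{-2n_j}$ at time $k_j=n_0+\dots+n_{j-1}$.

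Put $n=\lceil2\sqrt h\,\rceil$ and let $J\ge1$ be the least index with $n_J\ge n$. Then $k_J\le2n_{J-1}<2n$ and $2^{J+1}\le4\log_2h$. One more use of (3.1) gives
$$P_{J+1}(k)\le M^{-n^2}\le N^{-4}\qquad\text{for }k=k_J+n\le3n\le h/2 .$$

Now return to the random ordering. An exemplar of level $k$ depends on $M^k\le\sqrt N$ indices drawn without replacement. Their law is that of independent indices conditioned to be distinct, and this event has probability at least $1/2$. Each exemplar of level $k$ is therefore outside ball $J+1$ with probability at most $2N^{-4}$. There are fewer than $N/2$ of them, and $Y$ is one of them. Finally $\kappa^{J+1}\le(4\log_2h)^{\log_2\kappa}$. $\square$

We always have $\Delta(Y,o)\le N\sigma^p$ and $D(Y)\le2^{p-1}N(\sigma^p+\Delta(Y,o))$. Hence
$$\Lambda(h)\le C(\log h)^{p\log_2\kappa}\qquad(h\ge2),$$
the cases $h<200$ being absorbed in $C$. This proves all the upper bounds of Propositions 3.1 and 3.2.

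## 4 Escape of the exemplar

### 4.1 Ladders

Consider disjoint finite sets $A_0,A_1,\dots$, called *layers*. Assume that some group of isometries of their union preserves each layer and acts transitively on it. If the law of $Y_0$ is uniform within each layer, then so is the law of every $Y_k$.

We call the sequence a *ladder* with parameters $\eta>0$ and $m\ge1$ if the following hypotheses hold. In each of them, the points of the block are independent and uniform in the prescribed layers.

- **(H1)** With $a$ points from $A_i$ and $M-a$ from $A_{i-1}$, where $1\le a\le M-1$, the exemplar lies in $A_i$ with probability at least $a/M+\eta$.
- **(H2)** For $j<i$, one point of $A_j$ wins against $M-1$ points of $A_i$ with probability at most $1/M-\eta$.
- **(H3)** For $1\le i-j\le m$, one point of $A_i$ wins against $M-1$ points of $A_j$ with probability at least $\eta$.

So each layer displaces its predecessor, earlier layers cannot return, and the next $m$ layers decay at most exponentially while they wait. When $i-j=1$, (H2) and (H3) follow from (H1).

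**Proposition 4.1.** *There is $B=B(M,\eta,m)>1$ with the following property. Put $L_i=\lceil B^{\,2^{i/m}-1}\rceil$. Let $\mu$ give mass $e^{-L_i}$ to $A_i$ for $i\ge1$ and the remaining mass to $A_0$, uniformly within layers. Then, with probability $1-o(1)$ as $h\to\infty$, $Y_h$ lies in a layer of index at least*
$$m\log_2\log h-C.$$
*The constant $C$ and the $o(1)$ depend only on $M,\eta,m$.*

*Proof.* See Appendix A. $\square$

### 4.2 A ladder in the plane

The simplest ladder is a slowly narrowing corridor.

**Proposition 4.2.** *Let $0<g_i\le1/M$ with $\sum_{i\ge1}g_i\le1$, and put*
$$
\alpha_i=\sum_{l=1}^i\sqrt{g_l/M},\qquad b_i=2-\sum_{l=1}^ig_l .
$$
*The layers $A_i=\{(\alpha_i,b_i),(\alpha_i,-b_i)\}$ form a ladder with $m=1$ and $\eta=\min(1/8,1/M)$.*

*Proof.* The symmetry is the reflection in the horizontal axis.

For (H2), let $y\in A_j$ with $j<i$. Choose $x_a$ on the same side of the axis as $y$ if possible. If this is impossible, all the $x_b$ coincide and any $x_a$ will do. Every term of (2.3) is negative, so $y$ never wins.

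For (H1), call the points of $A_{i-1}$ old and those of $A_i$ new. Write $g=g_i$, $R=b_{i-1}$ and $r=R-g\ge1$. Let $z$ be the ordinate of the center of mass. All squared horizontal distances to the center of mass lie in $[0,g/M]$. Suppose that both sides of the axis are occupied, and consider an old point, say on the upper side.

- *It loses if its side contains a new point.* Indeed $z\le R-2/M$, so
$$(R-z)^2-(r-z)^2=g(2R-g-2z)\ge3g/M.$$
- *It loses if its side contains $n<M/2$ points.* Indeed $Mz\le nR-(n+1)r=ng-r\le-1/2$. Its squared distance to the center of mass is then at least $R^2+1/M$, while that of a lower point is at most $R^2+g/M$.

So an old point can win only if all new points are on one side and at least $M/2$ old points are on the other. If instead only one side is occupied, the more numerous kind wins.

Consequently a new point always wins when $a>M/2$. For $a\le M/2$, an old point wins with probability at most
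$$
2^{1-a}\,\mathbb P\bigl(\mathrm{Bin}(M-a,\tfrac12)\ge M/2\bigr)+2^{1-M}.
$$
This equals $1/2$ for $M=3$, $a=1$. For $M\ge4$ it is at most $2^{-a}+1/8$, so a new point wins with probability at least $3/8$ if $a=1$, and at least $5/8$ if $a\ge2$. This gives (H1), and hence (H3). $\square$

Given a large $h$, let $J=\lfloor\log_2\log h-C\rfloor$, with $C$ from Proposition 4.1. Take $g_i=1/(MJ)$ for $i\le J$ and $g_i=2^{-i}/M$ for $i>J$. Then $\alpha_J=\sqrt J/M$, so $\mathbb E|Y_h|^2\ge J/(2M^2)$. On the other hand, $\mathbb E|Y_0|^2\le4+\sum_ii^2e^{-L_i}$ is bounded independently of $h$. With (2.2) and $\Lambda\ge1$, this proves the lower bound in Proposition 3.2(b).

### 4.3 Expanding ladders

In the corridor, each step forward uses up some width. To reach a power of $\log h$ we need layers that become wider. This seems to conflict with (H1), since the exemplar is the most central point of its block. The way out is to lengthen only a small fraction of the distances from one layer to the next, while exact ties remain much more frequent and are all awarded to the newer layer.

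**Proposition 4.3.** *Let $\lambda>1$. Assume either that $\lambda<3$ (metric case), or that $p=2$ and $\lambda^2<4\beta^2/(4\beta-1)$ (Euclidean case). Then there is a ladder, with some parameters $\eta$ and $m$, in a countable metric space or in some $\mathbb R^d$ respectively, and there are a point $o$ and constants $c,C>0$ such that*
$$
c\,\lambda^{i/m}\le d(x,o)\le C\lambda^{i/m}\qquad\text{for all large }i\text{ and all }x\in A_i.
$$

*Proof.* See Appendix B. $\square$

Equip this ladder with the law $\mu$ of Proposition 4.1. Since $2^{i/m}=(\lambda^{i/m})^{1/\log_2\lambda}$, there is $c'>0$ such that, for large $t$,
$$
\mathbb P(d(Y_0,o)>t)\le\exp\bigl(-\exp(c't^{1/\log_2\lambda})\bigr).
$$
In particular $V<\infty$. In the Euclidean case $\lambda^2<16/7$, so $\lambda<2$ and this tail is eventually below $e^{-e^t}$.

By Proposition 4.1, $d(Y_h,o)\ge c''(\log h)^{\log_2\lambda}$ with probability tending to one. By (2.2), $\Lambda(h)$ is then at least a positive constant times $(\log h)^{p\log_2\lambda}$. Taking $\lambda$ close to its upper limit completes the proofs of Propositions 3.1 and 3.2.

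## 5 Discussion and perspectives

The random partition alone protects Hi-AP very well: no data set can make it lose more than a power of $\log\log N$. It does not give a constant ratio, except on the line. Light tails do not help either, so the absence of loss found in [4] at fixed depth cannot be extended to fixed block size by moment assumptions alone. Our examples are discrete and exactly symmetric, and they require enormous $N$. They limit what can be proved about the algorithm, and should not be read as typical behavior.

We have not determined the Euclidean exponent. The upper bound lets the exemplars expand around a fixed center. Our construction also moves the center, to prevent earlier layers from becoming central and winning again, and this is why $\gamma_-<\gamma_+$. We do not know whether the loss in the plane is already a power of $\log h$. The case of several weighted exemplars per block also remains open.

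## A Proof of Proposition 4.1

Write $\mu_i(k)=\mathbb P(Y_k\in A_i)$ and $q_i(k)=\sum_{j<i}\mu_j(k)$.

**Constants.** Put $\delta=\eta/(2M)$. Choose $0<\varepsilon\le\delta/(4M)$ so small that
$$G:=(1-M\varepsilon)(1+\eta\delta/2)>1.$$
Let $n_0=\lceil\log(2/\delta)/\log G\rceil$, and let $T\ge2+2/\log G$ be an integer. Set $t_0=0$ and $t_i=T(L_1+\dots+L_i)$.

As $B\to\infty$, the quantities
$$
L_1,\qquad L_j/L_{j-1}\ \ (j\ge2),\qquad L_j/L_{j-m}^2\ \ (j>m)\tag{A.1}
$$
tend to infinity uniformly in $j$. We take $B$ large enough for the estimates below. In particular $\sum_ie^{-L_i}<1$ and $t_i\le2TL_i$.

We prove the following three statements by induction on $i\ge0$.

1. For $t_i\le k\le t_{i+1}$, we have $\max(\mu_i(k),\mu_{i+1}(k))\ge1/3$ and $q_i(k)\le M^{n_0}q_i(t_i)$.
2. For $0\le k\le t_{i+1}$, we have $\mu_{i+1}(k)\ge e^{-2L_{i+1}}$.
3. $q_{i+1}(t_{i+1})\le(1-\eta)^{L_{i+1}}$.

**The next layer survives until time $t_i$.** Put $j=i+1$. We first prove statement 2 for $k\le t_i$. This is immediate for $i=0$, so let $i\ge1$. By (H3), for $\max(0,j-m)\le l<j$,
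$$
\mu_j(k+1)\ge\eta\,\mu_j(k)\,\mu_l(k)^{M-1}.
$$
If $j>m$ and $k<t_{j-m}$, take $l=j-m$. The induction hypothesis 2 gives $\mu_l(k)\ge e^{-2L_{j-m}}$. For every other $k<t_i$, the induction hypothesis 1 supplies an admissible $l$ with $\mu_l(k)\ge1/3$. Hence, for $k\le t_i$,
$$
-\log\mu_j(k)\le L_j+t_{j-1}\log(3^M/\eta)+2ML_{j-m}t_{j-m},
$$
where the last term is absent if $j\le m$. By (A.1), the right side is at most $2L_j$.

**Earlier layers decay.** If $\mu_l(k)\ge1-\delta$ and $l'<l$, then (H2) gives
$$
\mu_{l'}(k+1)\le M\mu_{l'}(k)\Bigl(\frac1M-\eta+M\delta\Bigr)\le(1-\eta)\,\mu_{l'}(k).\tag{A.2}
$$
Here $M\delta$ bounds the probability that the other $M-1$ points are not all in $A_l$.

**The next layer takes over.** For $t_i\le k\le t_{i+1}$, write $x=\mu_i$, $y=\mu_{i+1}$, $q=q_i$ and $f=1-x-y-q$. By (2.1) and (A.1),
$$f(k)\le M^{t_{i+1}}\sum_{l\ge i+2}e^{-L_l}\le\varepsilon/2.$$
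Also $M^{n_0}q(t_i)\le\varepsilon/2$, by the induction hypothesis 3, or because $q=0$ when $i=0$.

A block lies in $A_i\cup A_{i+1}$ with probability $(x+y)^M$. Given this, and with $\pi=y/(x+y)$, (H1) shows that its exemplar lies in $A_{i+1}$ with probability at least
$$\pi+\eta\bigl(1-\pi^M-(1-\pi)^M\bigr)\ge\pi+2\eta\pi(1-\pi).$$
So, as long as $q+f\le\varepsilon$,
$$
y(k+1)\ge(1-M\varepsilon)\bigl(1+2\eta x(k)\bigr)\,y(k).
$$
If $y(k)\le1-\delta/2$, then $x(k)\ge\delta/4$ and $y(k+1)\ge Gy(k)$. If $y(k)>1-\delta/2$, then $y(k+1)\ge1-\delta$. Thus $y$ grows by a factor at least $G$ per round until it reaches $1-\delta$, and it stays at or above $1-\delta$ afterwards.

By (A.2), $q$ can increase only in a round where both $x$ and $y$ are below $1-\delta$. In such a round $\delta/2<y<1-\delta$, so there are at most $n_0$ of them. By (2.1), each multiplies $q$ by at most $M$. Therefore
$$q(k+1)\le M^{n_0}q(t_i)\le\varepsilon/2.$$
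By induction on $k$, the condition $q+f\le\varepsilon$ holds on the whole interval.

Statements 1 and 2 follow. Moreover $y$ reaches $1-\delta$ within $\lceil2L_{i+1}/\log G\rceil\le(T-1)L_{i+1}$ rounds. At least $L_{i+1}$ rounds then remain, and (A.2) with $l=i+1$ gives statement 3.

**Conclusion.** Let $t_i\le h<t_{i+1}$ with $i\ge1$. Statements 1 and 3 give $q_i(h)\le M^{n_0}(1-\eta)^{L_i}$, which tends to zero. The inequality $h\le2TL_{i+1}$ gives $i\ge m\log_2\log h-C$. $\square$

## B Proof of Proposition 4.3

### B.1 Templates

We first construct a finite set $U$ of vectors, which is an orbit of a finite group $\mathcal G$ of linear isometries. We also define a $\mathcal G$-invariant function $F(r,u;r',v)$, homogeneous of degree $p$ in $(r,r')$. Write $u\perp v$ when $u$ and $v$ have disjoint supports. We require two properties.

- **(T1)** If $u\perp v$, then $F(r,u;r',v)=\max(r,r')^p$. Moreover, $M$ independent uniform elements of $U$ have pairwise disjoint supports with probability at least $1-1/(2M)$.
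- **(T2)** There are $u\in U$ and distinct $v_1,\dots,v_{M-1}\in U$ such that, for all $a$ and all $r\in[1,\lambda]$,
$$\sum_{b\ne a}\bigl[F(1,v_a;1,v_b)-F(r,u;1,v_b)\bigr]>0.$$

In both cases the vectors have $Q$ coordinates and the size of their supports does not depend on $Q$. The second part of (T1) thus holds for large $Q$.

**Metric case.** Let $F=\|ru-r'v\|_\infty^p$, and choose an integer $L$ with $\lambda-1+1/L<2$. Let $U\subset\mathbb R^Q$ consist of the vectors with exactly $M$ entries of absolute value $l/L$ for each $l=1,\dots,L$, the other entries being zero. The group $\mathcal G$ consists of the signed permutations.

Fix $u\in U$. To obtain $v_a$, lower the absolute value of each nonzero entry of $u$ by $1/L$. Then put signs $\pm1$ on $M$ fixed coordinates outside the support of $u$, with a different sign pattern for each $a$. We have $v_a\in U$, and for $a\ne b$,
$$\|ru-v_b\|_\infty\le\max(1,\lambda-1+1/L)<2=\|v_a-v_b\|_\infty .$$
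This gives (T2).

**Euclidean case.** Let $F=\max(r,r')^2-rr'\langle u,v\rangle$, with the real inner product on $\mathbb C^Q$. Let $\omega$ be a primitive $(M-1)$-th root of unity, and put
$$\rho=\frac{\lambda}{2\beta}<1,\qquad n_l=\lfloor\rho^{-2l}\rfloor,\qquad Z=\sum_{l=0}^Ln_l\rho^{2l}\ge\frac{L+1}2.$$
Let $U$ consist of the vectors that have, for each level $l=0,\dots,L$, exactly $n_l$ entries equal to $Z^{-1/2}\rho^l$ times a power of $\omega$, the other entries being zero. These are unit vectors. The group $\mathcal G$ permutes the coordinates and multiplies them individually by powers of $\omega$.

Fix $u\in U$ and erase its entries of level $L$ to get $\tilde u$. Then $\tau=|\tilde u|^2\ge1-2/(L+1)$. Multiplication by $\rho$ raises each level by one, and $n_l\le n_{l+1}$. So there is $\xi\ne0$, supported outside the support of $u$, with $\rho\tilde u+\xi\in U$.

Put $v_a=\rho\tilde u+\omega^a\xi\in U$. Then $\langle u,v_a\rangle=\rho\tau$ and $\sum_bv_b=(M-1)\rho\tilde u$. The sum in (T2) therefore equals
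$$(M-1)(1-\rho^2\tau)-(M-2)(r^2-r\rho\tau).$$
It decreases in $r\ge1$. At $r=\lambda$ and $\tau=1$ its value is
$$(M-2)\Bigl[\beta-\lambda^2\Bigl(1-\frac1{4\beta}\Bigr)\Bigr]>0.$$
So (T2) holds for large $L$.

### B.2 Prescribed distances

Put $c_0=\frac12(2M^2)^{-M}$, and fix an odd integer $n=2w-1\ge3M^3/c_0$. We shall choose a small $\zeta\in(0,1)$ and then a large $m$. Define a perturbation of $F$ by
$$
F_\zeta=\begin{cases}\bigl((1-\zeta)\|ru-r'v\|_\infty+\zeta\max(r,r')\bigr)^p&\text{(metric case)},\\[2pt]
\max(r,r')^2-(1-\zeta)rr'\langle u,v\rangle+\zeta|r^2-r'^2|&\text{(Euclidean case)}.\end{cases}
$$
Let $\phi(u,v)=F_\zeta(1,u;1,v)$. It equals $1$ when $u\perp v$.

The layers are $A_i=\{i\}\times\Omega$, where $\Omega=U\times\mathbb Z_n$. The group $\mathcal G\times\mathbb Z_n$ acts transitively on $\Omega$. For $z,z'\in\mathbb Z_n$, let $\theta\in\{0,\dots,w-1\}$ be their circular distance. For integers $i$, put
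$$
r_i=\lambda^{i/m},\qquad i[\theta]=w\Bigl\lfloor\frac{i-\theta}w\Bigr\rfloor\in(i-2w,\,i],\qquad e_i=\zeta2^{-i}.
$$

We seek an invariant distance such that, for distinct $x=(i,u,z)$ and $y=(j,v,z')$ with $i\ge j$, we have $d(x,y)\le Cr_i$ and
$$
\Delta(x,y)=r_{i[\theta]}^p\,\phi(u,v)+e_i+e_j\qquad\text{if }i-j\le1,\tag{B.1}
$$
$$
\Delta(x,y)=F_\zeta(r_i,u;r_j,v)+e_i+e_j\qquad\text{if }2\le i-j\le m,\tag{B.2}
$$
$$
\Delta(x,y)\ge r_i^p+e_i+e_j\qquad\text{if }i-j\ge2\text{ and }u\perp v.\tag{B.3}
$$

It is constructed in B.4. By (T1) and (B.3), each point of $A_i$ with $i\ge2$ is at distance at least $r_i$ from some point of $A_0$. The bounds on $d(x,o)$ in the proposition then hold for any $o\in A_0$.

### B.3 Verification of the hypotheses

**(H1).** Take $a$ new points from $A_i$ and $M-a$ old points from $A_{i-1}$. Their labels $(u_t,z_t)$ are independent and uniform in $\Omega$. Let $W$ be the set of indices $t$ that minimize
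$$
C_t=\sum_{t'\ne t}r^p_{i[\theta_{tt'}]}\,\phi(u_t,u_{t'}).
$$
The law of $W$ is invariant under permutations of $\{1,\dots,M\}$.

We claim that $\mathbb P(|W|=M)\ge c_0$. Let $\nu\in\{0,\dots,w-1\}$ be the residue of $i$ modulo $w$. The value $i[\theta]$ depends only on whether $\theta\le\nu$, which has probability $(2\nu+1)/n$. There are two cases.

- If $2\nu+1\le n/M^2$, then all the $\theta_{tt'}$ exceed $\nu$ with probability at least $1/2$.
- Otherwise, all the $z_t$ lie in $\{0,\dots,\nu\}$ with probability at least $(2M^2)^{-M}$, and then no $\theta_{tt'}$ exceeds $\nu$.

Independently of the $z_t$, the supports of the $u_t$ are pairwise disjoint with probability at least $1/2$. When both events occur, all the $C_t$ are equal. This proves the claim.

By symmetry, the expected fraction of $W$ that is new equals $a/M$. Hence
$$
\mathbb P(W\text{ contains a new index})\ge\frac aM+\Bigl(1-\frac aM\Bigr)\mathbb P(|W|=M)\ge\frac aM+\frac{c_0}M .
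$$

Now discard the event that some $\theta_{tt'}$ equals $0$ or $\nu$. Its probability is at most $3\binom M2/n\le c_0/(2M)$. Outside it, the points are distinct and $(i-1)[\theta_{tt'}]=i[\theta_{tt'}]$ for all pairs. By (B.1), up to a common additive constant, the true cost of point $t$ is $C_t+(M-2)e_i$ if it is new and $C_t+(M-2)e_{i-1}$ if it is old. Since $e_i<e_{i-1}$, a new point wins whenever $W$ contains a new index. This proves (H1) for $\eta\le c_0/(2M)$.

**(H2), for $i-j\ge2$.** Let $y\in A_j$ and $x_1,\dots,x_{M-1}\in A_i$. If all supports are disjoint, (B.1) and (B.3) give
$$\Delta(x_a,x_b)\le r_i^p+2e_i<\Delta(y,x_b),$$
so $y$ loses by (2.3). By (T1), $y$ wins with probability at most $1/(2M)$.

**(H3), for $2\le i-j\le m$.** Consider the block made of $(i,u,0)$ and the points $(j,v_a,0)$, with the vectors of (T2). Divide all values of $\Delta$ by $r_j^p\ge1$. By (B.1) and (B.2), they differ from the values in (T2) at $r=r_{i-j}\in[1,\lambda]$ by $O(\zeta+w/m)$, uniformly in $i$ and $j$. By compactness, (T2) holds with a positive margin. So for small $\zeta$ and large $m$, the point $(i,u,0)$ is the unique winner by (2.3). This block has probability at least $|\Omega|^{-M}$.

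All three hypotheses thus hold with $\eta=\min\bigl(c_0/(2M),|\Omega|^{-M}\bigr)$.

### B.4 Realization of the distances

Here $U$, $w$ and $\zeta$ are fixed, and $m$ is taken large.

**Metric case.** On distinct points, start from $F_\zeta(r_i,u;r_j,v)^{1/p}$. This is a pseudometric plus $\zeta\max(r_i,r_j)$. For three distinct points whose median layer is $l$, it satisfies each triangle inequality with slack at least $\zeta r_l$.

For $0\le i-j\le1$, replace its value by $r_{i[\theta]}\phi(u,v)^{1/p}$. The change is $O(w/m)\,r_j$, and the lower layer $j$ of any side of the triangle is at most $l$. So for large $m$ the result is a metric $d_0$.

The function $(e_i+e_j)^{1/p}$ on distinct points is also a metric. By Minkowski's inequality, so is $d=(d_0^p+e_i+e_j)^{1/p}$. It has all the required properties.

**Euclidean case.** For distinct $x,y$ with $0\le i-j\le1$, put
$$E(x,y)=E(y,x)=F_\zeta(r_i,u;r_j,v)-r^2_{i[\theta]}\,\phi(u,v)=O(w/m)\,r_j^2 .$$
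Add an auxiliary layer $A_{-1}$. For $l\ge-1$, define a symmetric matrix $\Gamma_l$ indexed by $A_l\cup A_{l+1}\cong\{0,1\}\times\Omega$ as follows.

- Its diagonal entry at a point of $A_i$ is $\zeta r_i^2/2$.
- Its other entries are $E(x,y)/2$ within a layer and $E(x,y)$ across the two layers.

The size of $\Gamma_l$ does not depend on $m$. For large $m$, all these matrices are therefore strictly diagonally dominant, hence positive definite.

Choose an integer $P\ge m+2$ with $r_{P-1}\ge2$. To $x=(i,u,z)$ we attach three vectors.

1. The vector $f_x$ lies in the direct sum of $P$ copies of $\mathbb R^{\{0,1\}\times\Omega}$, numbered modulo $P$. Copy $i-1$ holds row $x$ of $\Gamma_{i-1}^{1/2}$, copy $i$ holds row $x$ of $\Gamma_i^{1/2}$, and the other copies are zero. Then $|f_x|^2=\zeta r_i^2$. For $y\ne x$, the product $\langle f_x,f_y\rangle$ equals $E(x,y)$ if $0\le i-j\le1$, and vanishes if $2\le i-j\le P-2$.
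2. With $(\epsilon_l)$ the standard basis of $\mathbb R^{P}$, the moving center is
$$\chi_i=\sum_{l=1}^i\sqrt{(1+2\zeta)(r_l^2-r_{l-1}^2)}\ \epsilon_{l\bmod P}.$$
For $i\ge j$ we have $|\chi_i-\chi_j|^2\ge(1+2\zeta)(r_i^2-r_j^2)$, with equality when $i-j\le P$.
3. The vector $\psi_x$ is $\sqrt{e_i}$ times the basis vector of $\mathbb R^{\mathbb Z_P\times\Omega}$ with index $(i\bmod P,u,z)$. In each of the situations (B.1)–(B.3) the two indices differ, so $|\psi_x-\psi_y|^2=e_i+e_j$.

Place $x$ at
$$
\frac1{\sqrt2}\Bigl(\sqrt{1-\zeta}\;r_iu\ \oplus\ \chi_i\ \oplus\ f_x\Bigr)\oplus\psi_x\ \in\ \mathbb R^d,\qquad d=2Q+P+3P|\Omega| .
$$
This map is injective, since $\chi_i$ separates the layers and $\psi_x$ separates the points of a layer. Expanding the squares, in the situations (B.1)–(B.3) we get
$$
\Delta(x,y)\ge F_\zeta(r_i,u;r_j,v)-\langle f_x,f_y\rangle+e_i+e_j,
$$
with equality when $i-j\le P$. This gives (B.1) and (B.2), and also (B.3) for $i-j\le P-2$. For $i-j\ge P-1$ we have $r_i\ge2r_j$, so
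$$\langle f_x,f_y\rangle\le\zeta r_ir_j\le\zeta(r_i^2-r_j^2),$$
and (B.3) follows again.

The $r_l$ grow geometrically, so the points of $A_i$ have norm at most $Cr_i$. Finally, each $\Gamma_l$ commutes with the permutation action of $\mathcal G\times\mathbb Z_n$, and so does its square root. The group therefore acts on the embedded points by isometries. $\square$
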